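\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathscr{C}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\Uc}{\mathscr{U}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rev}{rev}

\begin{document}

\title[The total revision of language learning in the limit]{The total revision of language learning in the limit: size functions and a VC--Littlestone bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alves (2021), following Niyogi, studied Gold's model of language learning with convergence measured in an arbitrary metric. We ask how far the learner's hypotheses must travel in that metric. For every family and every metric, we characterize the attainable finite bounds on this total revision, up to an arbitrarily small error, by means of size functions. Our main result concerns learners that always conjecture a member of the family containing the data, and metrics that count disagreements with weights summing to one. If the family has VC dimension at most $v$ and Littlestone dimension at most $\ell$, a randomized learner of this kind converges on every text with expected total revision $O(v\log 2\ell)$. In the worst case this is optimal up to a constant factor, for all $v\geq 80$ and $\ell\geq v^{4}$. With negative data $O(v)$ suffices. From positive data alone, finite VC dimension does not even guarantee finite expected revision. Learners are not required to be computable.
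\end{abstract}
\maketitle

\section{Introduction}

Gold (1967, \cite{gold}) and Angluin (1980, \cite{angluin}) showed that inclusions between languages are what makes learning from positive data difficult. Niyogi (2006, \cite{niyogi}) measured success by a metric on languages. Alves (2021, \cite{alves}) proved that in a learnable family every increasing chain converges to its union, whenever that union belongs to the family, and argued that the metrics in which large families can be learned are tied to counting. These results say whether a learner reaches its target. A metric also lets us ask how much it has to change on the way. We call the sum of the distances between successive hypotheses the \emph{total revision}. For the zero-one metric this is the classical number of mind changes.

We first treat arbitrary families and metrics. Theorem \ref{size} shows that finite bounds on total revision correspond to \emph{size functions}, whose increments locally dominate the metric. This gives a precise counterpart to the remark of Alves on counting. We then turn to the weighted counting metrics of Wharton (1974, \cite{wharton}) and impose two usual requirements on a model of acquisition: each hypothesis belongs to the family, and it contains the data seen so far. Under either requirement alone, every family can be learned with bounded revision. Our main result, Theorem \ref{main}, gives the cost of both together. For randomized learners and families of Vapnik--Chervonenkis (VC) dimension at most $v$ and Littlestone dimension at most $\ell$, the expected total revision can be kept to
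\[
O(v\log 2\ell),
\]
and this order cannot be improved when $v\geq 80$ and $\ell\geq v^{4}$. The logarithm is the price of having no negative data. The upper bound applies to infinite families, including some that cannot be learned exactly. For a family of $n$ languages it gives $O(v\log\log n)$.

The closest earlier work is the following. Mind changes from text are analysed topologically by Luo and Schulte \cite{luo}, and those of randomized learners are studied in \cite{fbp,kelly}. The real-valued model for Theorem \ref{size} is the description of absolutely convergent series of continuous functions by differences of semicontinuous functions; see \cite{hor}. The distance between successive classifiers in a counting metric is known as prediction churn \cite{churn}. Staying inside shrinking convex sets at small cost is the problem of chasing nested convex bodies \cite{bklls}. For a finite family our problem is a metrical task system, for which the general competitive ratio is $O(\log^{2}n)$ \cite{bcll}. What is particular to Gold's model is that supersets of the target are never refuted, so the learner must leave hypotheses that still fit the data. We know of no earlier bound for this problem in terms of combinatorial dimensions.

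\section{Learnability and revision in inductive inference}

Let $\Sigma^{*}$ be the set of words over a countable alphabet. A language is a non-empty recursively enumerable subset of $\Sigma^{*}$, so every family $\C$ of languages is countable. A \emph{text} for $L$ is a sequence $t=(t(k))_{k\geq1}$ whose range is $L$. We write $t_{k}=(t(1),\dots,t(k))$ and $D_{k}=\{t(1),\dots,t(k)\}$. Let $d$ be a metric on a set of languages that includes $\C$.

A \emph{learner} $\A$ maps finite sequences of words to languages in the domain of $d$. It starts from a fixed language $\A(t_{0})=L_{0}\in\C$. A \emph{randomized learner} draws a seed once and then acts as a learner; the text does not depend on the seed. Unlike \cite{alves}, we do not require computability. Our upper bounds are therefore statements about information, while our lower bounds apply in particular to effective learners.

\begin{definition}
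The learner $\A$ \emph{learns $\C$ in the limit} if $d(\A(t_{k}),L)\to0$, almost surely, for every $L\in\C$ and every text $t$ for $L$. It is \emph{class-preserving} if on these texts $\A(t_{k})\in\C$ for all $k$, and \emph{consistent} if on these texts $D_{k}\subseteq\A(t_{k})$ for all $k$.
\end{definition}

The following theorem contains Gold's. It is proved with the locking data sets of Blum and Blum \cite{blum}.

\begin{theorem}[Alves, 2021]\label{alves}
If $\C$ is learnable in the limit and $L_{1}\subseteq L_{2}\subseteq\cdots$ are members of $\C$ with union $L_{\infty}\in\C$, then $d(L_{n},L_{\infty})\to0$. The converse holds when $\C$ contains all finite languages.
\end{theorem}

We now define the quantity to be studied.

\begin{definition}
The \emph{total revision} of $\A$ on a text $t$ is
\[
\rev(\A,t)=\E\sum_{k\geq0}d(\A(t_{k}),\A(t_{k+1})),
\]
where the expectation is over the seed. Its supremum over all texts for $L$ is denoted by $\rev_{\A}(L)$.
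\end{definition}

\begin{definition}
A \emph{counting metric} is a metric $d(L,L')=\mu(L\triangle L')$, where $\mu$ is a probability measure on $\Sigma^{*}$ giving positive weight to every word.
\end{definition}

The \emph{traces} of $\C$ on a set of words $Z$ are the sets $L\cap Z$ with $L\in\C$. The set $Z$ is \emph{shattered} if all its subsets are traces, and the \emph{VC dimension} of $\C$ is the largest size of a shattered set. Next consider a complete binary tree with a word at each internal node. A language \emph{realizes} the branch that turns right exactly at the words it contains. The \emph{Littlestone dimension} \cite{littlestone} is the largest depth of such a tree in which every branch is realized by a member of $\C$. It is at least the VC dimension and at most $\log_{2}|\C|$.

We use three standard results. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

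\begin{theorem}[Sauer--Shelah lemma for trees; \cite{bps,bhaskar}]\label{tree}
A family of Littlestone dimension at most $\ell$ realizes at most $\sum_{i\leq\ell}\binom{T}{i}$ branches of any tree of depth $T$.
\end{theorem}

\begin{theorem}[Haussler, 1995, \cite{haussler}]\label{haussler}
Let $\nu$ be a probability measure and $0<\varepsilon\leq1$. If a family has VC dimension at most $v$, where $v\geq1$, and $\nu(H\triangle H')\geq\varepsilon$ for any two distinct members, then it has at most $(C/\varepsilon)^{v}$ members.
\end{theorem}

\begin{theorem}[Dudley, 1967, \cite{dudley}; see {\cite[Section 8.1]{vershynin}}]\label{dudley}
Let $G$ be a centered Gaussian process on a finite set. Let $\Delta$ be the diameter of this set and $N(u)$ its covering number at radius $u$, both in the $L^{2}$ distance of the process. Then
\[
\Big(\E\max_{H,H'}|G(H)-G(H')|^{2}\Big)^{1/2}\leq C\int_{0}^{\Delta}\sqrt{\log 2N(u)}\,du.
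\]
\end{theorem}

\section{Results: total revision for general metrics}

The characterization rests on the following notion.

\begin{definition}
A \emph{size function} is a function $\varphi:\C\to[0,\infty)$ with $\varphi(L)\geq d(L_{0},L)$ for all $L$ and with the following property. For every $L\in\C$ and $\varepsilon>0$ there is a finite $D\subseteq L$ such that
\begin{equation}\label{support}
d(L,L')\leq\varphi(L')-\varphi(L)+\varepsilon\qquad\text{for all }L'\in\C\text{ with }D\subseteq L'.
\end{equation}
\end{definition}

\begin{theorem}\label{size}
Let $\C$ be any family and $d$ any metric.
\begin{enumerate}
\item[(i)] If a possibly randomized learner $\A$ learns $\C$ in the limit and $\rev_{\A}(L)<\infty$ for all $L\in\C$, then $\rev_{\A}$ is a size function.
\item[(ii)] For every size function $\varphi$ and every $\varepsilon>0$, some deterministic class-preserving learner $\A$ learns $\C$ in the limit with $\rev_{\A}\leq\varphi+\varepsilon$.
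\end{enumerate}
\end{theorem}

\begin{proof}
(i) On a text for $L$, the distance travelled after time $k$ is almost surely at least $d(\A(t_{k}),L)$. In particular $\rev_{\A}(L)\geq d(L_{0},L)$. Choose a text $t$ for $L$ and a time $k$ such that the expected revision up to time $k$ is at least $\rev_{\A}(L)-\varepsilon/2$. Then $\E\,d(\A(t_{k}),L)\leq\varepsilon/2$. If $L'\in\C$ contains $D_{k}$, we can extend $t_{k}$ to a text for $L'$. Hence
\[
\rev_{\A}(L')\geq\rev_{\A}(L)-\varepsilon/2+\E\,d(\A(t_{k}),L')\geq\rev_{\A}(L)+d(L,L')-\varepsilon.
\]

(ii) Put $\varepsilon_{j}=2^{-j}\varepsilon$ for $j\geq1$. Say that $L\in\C$ is \emph{$j$-supported} by a finite set $D\subseteq L$ if \eqref{support} holds with $\varepsilon_{j}$. After making $j-1$ moves, the learner waits for the next time at which some member of $\C$ is $j$-supported by the data. It then makes its $j$-th move, to such a member $H_{j}$, which may be its current hypothesis.

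Consider a text for $L$. For each $j$, the target $L$ is $j$-supported by $D_{k}$ for all large $k$, so there are infinitely many moves. Both $H_{j+1}$ and $L$ contain the data of the $j$-th move. Therefore
\[
d(H_{j},H_{j+1})\leq\varphi(H_{j+1})-\varphi(H_{j})+\varepsilon_{j},\qquad
0\leq d(H_{j},L)\leq\varphi(L)-\varphi(H_{j})+\varepsilon_{j}.
\]
Since $d(L_{0},H_{1})\leq\varphi(H_{1})$, the first $n$ moves cost at most $\varphi(H_{n})+\sum_{j<n}\varepsilon_{j}\leq\varphi(L)+\varepsilon$.

Finally fix $i$. For large $j$, the target is $i$-supported by the data of the $j$-th move, so $d(L,H_{j})\leq\varphi(H_{j})-\varphi(L)+\varepsilon_{i}$. Adding the second inequality above gives $2d(H_{j},L)\leq\varepsilon_{i}+\varepsilon_{j}$. Thus $H_{j}\to L$.
\end{proof}

\begin{remark}
If $L\subseteq L'$, then \eqref{support} gives $d(L,L')\leq\varphi(L')-\varphi(L)$. So the distance between nested languages is at most a difference of sizes. A chain as in Theorem \ref{alves} must then satisfy
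\[
\sum_{n}d(L_{n},L_{n+1})\leq\rev_{\A}(L_{\infty}).
\]
The metric at the end of \cite{alves} has a chain with $d(L_{n},L_{n+1})>1/n$. It allows learning in the limit, but no finite bound on revision for $L_{\infty}$.

Chains alone do not determine the revision. The family $\{\Sigma^{*}\setminus\{w\}:w\in\Sigma^{*}\}$ has no proper inclusions. Yet in the zero-one metric it has no bounded size function, since by \eqref{support} every member has another whose size is larger by at least $1/2$.
\end{remark}

\begin{example}\label{cheap}
In a counting metric, $d(L,L')=\mu(L')-\mu(L)+2\mu(L\setminus L')$. Hence $\varphi=1+\mu$ is a size function, and every family has a class-preserving learner with revision at most $2+\varepsilon$. This learner need not be consistent. The learner $\A(t_{k})=D_{k}$ used in \cite{alves} is consistent and has revision at most $2$, but need not be class-preserving.
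\end{example}

\section{Results: consistent learning in counting metrics}

We now impose both requirements at once.

\begin{theorem}\label{main}
Let $v,\ell\geq1$ be integers.
\begin{enumerate}
\item[(i)] Let $\C$ have VC dimension at most $v$ and Littlestone dimension at most $\ell$, and let $d$ be a counting metric. Then some consistent, class-preserving randomized learner $\A$ learns $\C$ in the limit with
\[
\rev_{\A}(L)\leq C\,v\log 2\ell\qquad\text{for all }L\in\C.
\]
\item[(ii)] Suppose $v\geq80$ and $\ell\geq v^{4}$. Then there are a counting metric and a family $\C$ of at most $2^{\ell}$ finite languages, of VC dimension at most $v$, with the following property. Every consistent, class-preserving randomized learner $\A$ that learns $\C$ in the limit has $\rev_{\A}(L)\geq c\,v\log\ell$ for some $L\in\C$.
\end{enumerate}
\end{theorem}

The family in (ii) has Littlestone dimension at most $\ell$, so the two bounds match.

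We start with (i) and keep its hypotheses in the next two lemmas. To converge, the learner must prefer hypotheses that exceed the data by a small weight $r$. There may be about $r^{-v}$ essentially different such hypotheses, and having them refuted one after another is too expensive. The first lemma shows that it is cheap if they all lie in a set of words of weight not much larger than $r$. The second produces such sets, which we call pools.

The first lemma follows a perturbed leader, in the sense of Kalai and Vempala \cite{kv}. Perturbation by a Gaussian process indexed by the hypotheses is used in \cite{block}.

\begin{lemma}\label{local}
Let $\B\subseteq\C$, $r>0$ and $K\geq1$. Suppose there are sets of words $D$ and $P$ with $\mu(P\setminus D)\leq Kr$ such that $D\subseteq H\subseteq P$ and $\mu(H\setminus D)\leq r$ for all $H\in\B$. Then there are random choices $X(\Sc,k)\in\Sc$, for non-empty $\Sc\subseteq\B$ and $k\geq0$, such that
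\[
\E\sum_{k}d\big(X(\Sc_{k},k),X(\Sc_{k+1},k+1)\big)\leq C\,rv\log 2K
\]
for every fixed sequence $\Sc_{0}\supseteq\Sc_{1}\supseteq\cdots$ of non-empty subfamilies of $\B$.
\end{lemma}

\begin{proof}
Take independent standard normal variables $g_{w}$ and give each language the score $G(H)=\sum_{w\in H}\sqrt{\mu(w)}\,g_{w}$. Then $\E(G(H)-G(H'))^{2}=d(H,H')$. The \emph{leader} of a finite subfamily is its member of highest score, which is almost surely unique.

First let $\Sc_{0}\supseteq\dots\supseteq\Sc_{n}$ be finite. We bound the expected distance travelled by the leader. By the triangle inequality, inserting or appending subfamilies can only increase it. So we may assume that each step removes one language and that $\Sc_{n}=\{Z\}$. Write $G(H)-G(Z)=\langle g,x_{H}\rangle$, where $g$ is a standard Gaussian vector in a Euclidean space and $\|x_{H}-x_{H'}\|^{2}=d(H,H')$. The Lipschitz function $M_{k}(g)=\max_{H\in\Sc_{k}}\langle g,x_{H}\rangle$ has, almost everywhere, gradient equal to the vector $Y_{k}$ of the leader of $\Sc_{k}$.

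Suppose $\Sc_{k+1}=\Sc_{k}\setminus\{H\}$. Then $Y_{k}=Y_{k+1}$ unless $Y_{k}=x_{H}$. Gaussian integration by parts gives
\begin{align*}
\E\langle Y_{k},Y_{k}-Y_{k+1}\rangle&=\E\langle x_{H},\nabla(M_{k}-M_{k+1})\rangle\\
&=\E\big[\langle g,x_{H}\rangle(M_{k}-M_{k+1})\big]\leq\E\big[M_{0}(M_{k}-M_{k+1})\big].
\end{align*}
Also $\|Y_{k}-Y_{k+1}\|^{2}=2\langle Y_{k},Y_{k}-Y_{k+1}\rangle+\|Y_{k+1}\|^{2}-\|Y_{k}\|^{2}$. Since $Y_{n}=0$ and $M_{n}=0$, summing yields
\[
\E\sum_{k<n}\|Y_{k}-Y_{k+1}\|^{2}\leq2\,\E M_{0}^{2}.
\]
We may assume $P\setminus D\neq\emptyset$, since otherwise $\B$ has at most one member. In the $L^{2}$ distance of $G$, the diameter of $\Sc_{0}$ is at most $\sqrt{2r}$. Theorem \ref{haussler}, applied to $\mu$ conditioned on $P\setminus D$, gives $N(u)\leq(CKr/u^{2})^{v}$ for $u\leq\sqrt{2r}$. By Theorem \ref{dudley}, $2\,\E M_{0}^{2}\leq R$, where $R=Crv\log2K$.

Now enumerate $\B$. Let $X_{n}(\Sc)$ be the leader among those members of $\Sc$ whose index is at most $n$; it is defined for all large $n$. These finite subfamilies are nested, so $\sum_{n}\E\,d(X_{n}(\Sc),X_{n+1}(\Sc))\leq R$. Set $X(\Sc,k)=X_{n}(\Sc)$, with $n$ so large that the tail of this series from $n$ on is at most $2^{-k}r$. Given finitely many nested $\Sc_{k}$, compare $X(\Sc_{k},k)$ with $X_{n}(\Sc_{k})$ for one large $n$. The expected distance travelled is at most $R+4r$.
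\end{proof}

The next proof uses a double sampling argument on trees, of the kind found in \cite{alon}. The pools play a role similar to that of the majority votes in \cite{hlm}.

\begin{lemma}\label{pool}
Let $0<s\leq1$. There is a deterministic rule assigning a set of words $P(t_{k})$ to each data sequence such that, on every text for a language $L\in\C$:
\begin{enumerate}
\item[(a)] $\mu(P(t_{k})\setminus D_{k})\leq(4\ell+4)s$ for all $k\geq1$;
\item[(b)] $L\subseteq P(t_{k})$ for all large $k$;
\item[(c)] $P(t_{k})$ changes at most $(2\ell+3)\min\{2/s,4^{\ell+1}\}$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
An \emph{epoch} is a maximal interval of times on which $\lfloor\mu(D_{k})/s\rfloor$ is constant. There are at most $2/s$ epochs. If $D$ is the set of data at the start of an epoch, put
\[
\Uc=\{H\in\C:D\subseteq H,\ \mu(H\setminus D)\leq s\}.
\]
Call the epoch \emph{active} if $\Uc\neq\emptyset$. In the last epoch $L\in\Uc$.

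There are fewer than $N^{2}$ active epochs, where $N=2^{\ell+1}$. Otherwise we could select $N$ of them whose initial data $D^{1}\subseteq\dots\subseteq D^{N}$ satisfy $\mu(D^{i+1}\setminus D^{i})>Ns$. Take $H_{i}$ in the family $\Uc$ of the $i$-th one. The set $(H_{1}\cup\dots\cup H_{i})\setminus D^{i}$ has weight at most $Ns$, so for $i<N$ there is a word $w_{i}\in D^{i+1}\setminus(H_{1}\cup\dots\cup H_{i})$. Thus $w_{i}\in H_{j}$ exactly when $j>i$. Binary search now gives a tree of depth $\ell+1$ with every branch realized, a contradiction.

Fix an active epoch and put $T=2\ell+2$. For $\W\subseteq\Uc$ let $\W_{w}=\{H\in\W:w\in H\}$. Define a rank $\rho$ as follows. We set $\rho(\emptyset)=-1$, and $\rho(\W)\geq0$ if $\W\neq\emptyset$. For $i\geq0$, we declare $\rho(\W)\geq i+1$ if the set
\[
E_{i}(\W)=\{w\notin D:\rho(\W_{w})\geq i\}
\]
has weight greater than $2Ts$. By induction these conditions are preserved when $\W$ is enlarged, and so each implies the preceding one.

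We claim that $\rho(\Uc)<T$. Suppose not, and build a random binary tree of depth $T$ whose root carries $\Uc$. At a node of depth $i<T$ carrying a family $\W$ of rank at least $T-i$, draw two independent words $w^{0},w^{1}$ from $\mu$ conditioned on $E_{T-i-1}(\W)$. Label the node by $w^{1}$. Its left child carries $\W_{w^{0}}$ and its right child carries $\W_{w^{1}}$.

Fix a branch. At each node it follows one word and discards the other. Let $H$ be the first member, in a fixed enumeration, of the non-empty family at its leaf. Then $H$ contains all the followed words and depends only on them. Given the followed words, each discarded word still has the distribution from which it was drawn, so it lies in $H$ with probability at most $s/(2Ts)$. With probability at least $1/2$, therefore, $H$ contains no discarded word, and then it realizes the branch. Some tree thus has at least $2^{T-1}$ realized branches. Since $\sum_{i\leq\ell}\binom{T}{i}<2^{T-1}$, this contradicts Theorem \ref{tree} and proves the claim.

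During the epoch, let $\W$ consist of the members of $\Uc$ that contain the current data. At the start, and whenever $\rho(\W)$ decreases, set
\[
P=D\cup E_{\rho(\W)}(\W),
\]
or $P=\emptyset$ if $\W$ is empty. In inactive epochs set $P=\emptyset$. The definition of rank gives (a). Each active epoch accounts for at most $T$ non-empty pools and one return to $\emptyset$, which gives (c).

Suppose the current pool was computed from $\W^{0}\neq\emptyset$, and let $w\notin D$ be in the current data. Then $\W\subseteq\W^{0}_{w}$ and $\rho(\W)=\rho(\W^{0})$, so $w\in P$. In the last epoch $\W$ always contains $L$. Hence the final pool contains every word of the text, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
For $j\geq0$ put $r_{j}=2^{-j}$ and $s_{j}=\ell^{2}r_{j}$. If $s_{j}\geq1$, let $P_{j}(k)=\Sigma^{*}$. Otherwise let $P_{j}(k)$ be the pool given at time $k$ by Lemma \ref{pool} with $s=s_{j}$. In both cases
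\[
\mu(P_{j}(k)\setminus D_{k})\leq Kr_{j},\qquad K=(4\ell+4)\ell^{2}.
\]
Fix a text for $L\in\C$, and let $n_{j}$ be the number of changes of $P_{j}$. Then
\begin{equation}\label{changes}
\sum_{j}r_{j}n_{j}\leq\frac{2\ell+3}{\ell^{2}}\sum_{j:\,s_{j}<1}\min\{2,4^{\ell+1}s_{j}\}\leq\frac{(2\ell+3)(4\ell+6)}{\ell^{2}}\leq C.
\end{equation}

\emph{The learner.} Define
\[
\B_{j}(k)=\{H\in\C:\ D_{k}\subseteq H\subseteq P_{0}(k)\cap\dots\cap P_{j}(k),\ \ \mu(H\setminus D_{k})\leq r_{j}\}.
\]
These families decrease with $j$, and $\B_{0}(k)$ consists of all members of $\C$ that contain the data. Put $\B_{-1}(k)=\B_{0}(k)$. Let $j(k)$ be the largest $j\leq k$ with $\B_{j}(k)\neq\emptyset$. For each $j$ we have $L\in\B_{j}(k)$ for all large $k$. Hence $j(k)\to\infty$.

Time is divided into phases, the first starting at time $1$. A phase starting at time $a$ has \emph{level} $j=j(a)$ and \emph{radius} $r_{j}$. The next phase starts at the first time $b>a$ at which
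\begin{enumerate}
\item[(1)] no member of $\B_{j-1}(a)$ contains $D_{b}$, or
\item[(2)] $j(b)\geq j+2$.
\end{enumerate}
The phases do not depend on the seed. Lemma \ref{local} applies to $\B=\B_{j-1}(a)$ with $D=D_{a}$ and $r=2r_{j}$. At a time $k$ with $a\leq k<b$, the learner outputs
\[
X(\{H\in\B:D_{k}\subseteq H\},\,k-a).
\]

This learner is consistent and class-preserving. Since $j(k)\to\infty$, every phase ends and the radii tend to $0$. A hypothesis $H$ of the phase above satisfies $d(H,L)\leq2r_{j}+\mu(L\setminus D_{a})$, so the hypotheses converge to $L$.

\emph{The revision.} The first move costs at most $1$. The expected revision within a phase of level $j$ is at most $Cr_{j}v\log2K$. The step to the next phase, of level $j'$, costs at most $2r_{j}+\mu(D_{b}\setminus D_{a})+2r_{j'}$. The middle terms sum to at most $1$, and $\log2K\leq C\log2\ell$. It remains to bound the sum of all radii by an absolute constant.

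Call a phase \emph{charged} if the next level satisfies $j'\geq j$. After an uncharged phase the radius at least doubles. So every run of uncharged phases is followed by a charged phase whose radius exceeds the total of the run. It suffices to sum over charged phases.

Phases with $j=a$ have total radius at most $\sum_{a\geq1}2^{-a}=1$. Consider a charged phase with $j<a$. There are $i\in\{j-1,j+1\}$, with $i\geq0$, and a language
\[
H\in\B_{i+1}(b)\setminus\B_{i}(a).
\]
Indeed, in case (1) we have $j\geq2$, because $L\in\B_{0}(a)$, and we take $i=j-1$ and any $H\in\B_{j}(b)$. In case (2) the family $\B_{j+1}(a)$ is empty, and we take $i=j+1$ and any $H\in\B_{j+2}(b)$.

There are two possible reasons why $H\notin\B_{i}(a)$. The first is that some pool $P_{h}$ with $h\leq i$ changed between times $a$ and $b$. Then $r_{j}\leq2r_{h}$, so these phases have total radius at most $2\sum_{h}r_{h}n_{h}\leq C$, by \eqref{changes}. The second is that $\mu(H\setminus D_{a})>r_{i}$. Since $\mu(H\setminus D_{b})\leq r_{i}/2$, we then have $\mu(D_{b}\setminus D_{a})>r_{j}/4$. These phases have total radius at most $4$.
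\end{proof}

For the lower bound, a language will be the region under a graph on $B$ columns. The text repeatedly raises one column, and reveals which one only bit by bit. This costs the learner about $\log B$ times the weight added. If the columns were raised freely, the VC dimension would be $B$. We keep it bounded by recording each choice in the slope of the remaining columns before making the next choice at a much finer scale.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $b,q\geq1$ be integers with $q\leq2^{b}$, and put $B=2^{2b+3}$ and $m=bq$. Note that $B\geq32$ and $m\leq B/4$. We construct a family of at most $2^{B^{2}}$ finite languages, of VC dimension less than $80q$, that forces revision at least $m/64$. The statement follows with $q=\lfloor v/80\rfloor$ and $b=\lfloor(\log_{2}\ell-6)/4\rfloor$. Indeed, then $B^{2}\leq\ell$, $2^{b}\geq v/6\geq q$ and $m\geq cv\log\ell$.

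\emph{Step 1: one grid.} Put $J=B/2$, $N=B^{5}-B^{4}$ and $\omega_{i}=B^{5(J-i)}$ for $0\leq i\leq J$. The grid is $\{1,\dots,B\}\times\{1,\dots,\omega_{0}\}$. An \emph{address} of depth $i\leq J$ is a sequence
\[
u=(z_{0},n_{0},\dots,z_{i-1},n_{i-1})
\]
of distinct columns $z_{h}\in\{1,\dots,B\}$ and integers $0\leq n_{h}<N$. The columns $z_{h}$ are \emph{used} in $u$ and the others are \emph{free}. The prefix of $u$ of depth $h$ is written $u|h$.

We attach to $u$ an affine function $\lambda_{u}$ and a function $f_{u}$ on the columns. Both vanish for the empty address. For a child $u'=(u,z,n)$ of an address $u$ of depth $i$, set
\[
\lambda_{u'}(x)=\lambda_{u}(x)+(B^{2}zx+n)\,\omega_{i+1},\qquad
f_{u'}(x)=\begin{cases}
f_{u}(x)&\text{if $x$ is used in $u$,}\\
\lambda_{u}(x)+\omega_{i}&\text{if }x=z,\\
\lambda_{u'}(x)&\text{otherwise.}
\end{cases}
\]
Let $\bar f_{u}$ equal $f_{u}+\omega_{i}$ on free columns and $f_{u}$ on used ones. Since $B^{4}+N=B^{5}$, we have $\lambda_{u}\leq\lambda_{u'}$ and $\lambda_{u'}+\omega_{i+1}\leq\lambda_{u}+\omega_{i}$. It follows that $\lambda_{u}\leq f_{u}$ and
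\begin{equation}\label{nest}
f_{u}\leq f_{u'}\leq\bar f_{u'}\leq\bar f_{u},\qquad\bar f_{(u,z,n)}=f_{(u,z,n+1)}\quad(n<N-1).
\end{equation}
The \emph{region} of $u$ is the set of grid points $(x,y)$ with $y\leq f_{u}(x)$.

\emph{Step 2: the regions have at most $(p+1)^{7}$ traces on any $p$ points.} The \emph{strip} of an address $u$ of depth $i$ is
\[
S_{u}=\{(x,y):\lambda_{u}(x)<y\leq\lambda_{u}(x)+\omega_{i}\}.
\]
It contains the strips of the children of $u$. Two children with the same $z$ have disjoint strips. Two children with different $z$ have strips of height $\omega_{i+1}$ whose slopes differ by at least $B^{2}\omega_{i+1}$, so they meet in at most one column. Hence the addresses whose strips contain two given points in different columns form a single path from the root.

Fix $p$ points and an address $u$. Call one of the points \emph{raised at level $h$} if it has the form $(z_{h},y)$ with $\lambda_{u}(z_{h})<y\leq f_{u}(z_{h})$. Such a point lies in $S_{u|h}$. Let $h_{1}>h_{2}$ be the two largest levels with raised points, as far as they exist. The trace of the region of $u$ is the union of the following three sets.

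The first consists of the points on or below $\lambda_{u}$. Lines cut at most $(p+1)^{2}$ such sets out of $p$ points. The second is the trace on the columns $z_{h_{1}}$ and $z_{h_{2}}$. It is determined by its top point in each, which leaves at most $(p+1)^{2}$ possibilities.

The third is empty if $h_{2}$ does not exist. Otherwise it is the trace of the region of $u|h_{2}$ on the columns used in $u|h_{2}$. The strip of $u|h_{2}$ contains a point raised at level $h_{1}$ and one raised at level $h_{2}$. So $u|h_{2}$ lies on one of at most $p^{2}$ paths determined by pairs of our points. Along each path the traces on used columns increase, and so take at most $p+1$ values. This leaves at most $(p+1)^{3}$ possibilities, and completes the count.

\emph{Step 3: the family.} Take $q$ disjoint grids. We define a tree of \emph{nodes}, each carrying one address per grid. The root carries empty addresses. At a node $u$ of depth $i<J$, choose $2^{m}$ tuples
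\[
z(\beta)=(z^{1}(\beta),\dots,z^{q}(\beta)),\qquad\beta\in\{0,1\}^{m},
\]
where $z^{a}(\beta)$ is free in grid $a$ and any two tuples differ in at least $q/2$ places. This can be done greedily. Restrict to $B/2$ free columns per grid. Each chosen tuple excludes at most $2^{q}(B/2)^{q/2}$ tuples, so we obtain at least $(B/8)^{q/2}=2^{m}$ of them. The children of $u$ are the nodes $(u,\beta,n)$ with $0\leq n<N$, obtained by appending $(z^{a}(\beta),n)$ to the address in grid $a$.

From now on $f_{u}$ and $\bar f_{u}$ are functions on all $qB$ columns. They still satisfy \eqref{nest}, with $\beta$ in place of $z$. Write $|f|$ for the sum of the values of $f$.

For each node $u$ of depth less than $J$ and each binary string $\gamma$ of length at most $m$, introduce a \emph{marker} $[u,\gamma]$. The language $L_{u'}$ of a node $u'$ consists of its $q$ regions, one word common to all languages, and the markers $[u,\gamma]$ such that
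\begin{enumerate}
\item[(A)] $u'$ equals or descends from a child $(u,\beta,n)$ of $u$ with $\gamma$ a prefix of $\beta$, or
\item[(B)] $|f_{u'}|\geq|\bar f_{u}|$.
\end{enumerate}
Let $\C$ be the family of these languages, with grid points and markers coded as distinct words. Give each grid point weight $1/(2qB\omega_{0})$, and spread the remaining weight over all other words.

The number of nodes is at most $2(2^{m}B^{5})^{J}\leq2^{B^{2}}$. On any $p$ markers, the trace produced by (A) is determined by its deepest element, and the traces produced by (B) are nested. So there are at most $(p+1)^{2}$ traces on $p$ markers. Combine this with Step 2 and the inequality of arithmetic and geometric means. On any $p$ words, $\C$ has at most
\begin{equation}\label{traces}
\Big(1+\frac{p}{q+1}\Big)^{7(q+1)}
\end{equation}
traces. Since $41^{7}<2^{38}$, no set of $40(q+1)\leq80q$ words is shattered.

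\emph{Step 4: the text.} Let $\A$ be a consistent, class-preserving learner of $\C$. We visit nodes in depth-first order, starting at the root. At a node $u$ of depth less than $J$ we choose one string $\beta$, and then visit $(u,\beta,0),\dots,(u,\beta,N-1)$ recursively.

The languages of the visited nodes increase. For regions, and hence for (B), this follows from \eqref{nest}. A marker $[u,\gamma]$ given by (A) is kept as long as we stay below $u$. Every node $u'$ visited after that has $f_{u'}\geq\bar f_{u}$ by \eqref{nest}, so it keeps the marker by (B).

At a node $u$ of depth $i<J$, all earlier data lie in $L_{u}$. We present the words of $L_{u}$ cyclically until the hypothesis equals $L_{u}$ with probability at least $1/2$. This happens because $\A$ learns $L_{u}$, which is an isolated point of $\C$. We then present the markers $[u,\beta|0],\dots,[u,\beta|m]$, where $\beta|j$ is the prefix of length $j$. They belong to the language of the next node $(u,\beta,0)$. At nodes of depth $J$ nothing is presented. At the end we complete the sequence to a text for the language of the last node.

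\emph{Step 5: the cost at a node.} Here we measure distance by the number of grid points on which two languages differ. We show that $\beta$ can be chosen so that the markers of $u$ cause expected movement at least $mq\omega_{i}/8$.

Represent each member of $\C$ by one fixed node. Call $L_{u'}$ \emph{far} if $|f_{u'}|-|f_{u}|\geq qB\omega_{i}/8$. Suppose $L_{u'}$ contains $[u,\gamma]$ and is not far. At least $B/2$ columns of each grid are free in $u$. Hence (B) fails, and $u'$ lies at or below a child $(u,\beta',n)$ with $\gamma$ a prefix of $\beta'$ and $n\omega_{i+1}<\omega_{i}/4$. We call $\beta'$ the \emph{label} of $L_{u'}$. In grid $a$, the difference $f_{u'}-f_{u}$ equals $\omega_{i}$ on the column $z^{a}(\beta')$. On every other column it is at most
\[
(B^{4}+n+1)\,\omega_{i+1}\leq\omega_{i}/2.
\]
So two such languages with different labels are at distance at least $q\omega_{i}/2$.

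Draw $\beta$ uniformly, independently of the seed. Let $H_{j}$ be the hypothesis after $[u,\beta|j]$; by consistency it contains this marker. For $j<m$, define a guess to be bit $j+1$ of the label of $H_{j}$, or $0$ if $H_{j}$ is far. Let $\Xi$ be the number of $j<m$ for which the guess differs from bit $j+1$ of $\beta$. Each guess depends only on the seed and on $\beta|j$, so $\Xi$ has mean $m/2$ for every seed.

Suppose the hypothesis just before the markers is $L_{u}$. If no $H_{j}$ is far, every wrong guess forces a change of label, and the movement is at least $\Xi q\omega_{i}/2$. If some $H_{j}$ is far, the movement is at least $qB\omega_{i}/8\geq\Xi q\omega_{i}/2$, since $\Xi\leq m\leq B/4$. The expected movement is therefore at least
\[
\frac12\cdot\frac m2\cdot\frac{q\omega_{i}}2=\frac{mq\omega_{i}}8.
\]
We fix a string $\beta$ that attains this bound. The text so constructed does not depend on the seed.

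We visit $N^{i}$ nodes of depth $i$, and $N^{i}\omega_{i}=(1-1/B)^{i}\omega_{0}\geq\omega_{0}/2$ for $i<J$. Restoring the weights, the total revision is at least
\[
\frac{1}{2qB\omega_{0}}\cdot J\cdot\frac{\omega_{0}}{2}\cdot\frac{mq}{8}=\frac{m}{64}.\qedhere
\]
\end{proof}

Placing these families one after another along an increasing chain shows that the Littlestone hypothesis in (i) cannot simply be dropped.

\begin{corollary}\label{infinite}
There are a counting metric and a family of VC dimension less than $80$, consisting of $\Sigma^{*}$ and some finite languages, with the following property. Every consistent, class-preserving randomized learner $\A$ that learns the family in the limit has $\rev(\A,t)=\infty$ on some text $t$ for $\Sigma^{*}$.
\end{corollary}

\begin{proof}
For $j\geq1$ let $\C_{j}$ be the family constructed above with $q=1$ and $b=2^{j}$. Code its words by a finite block $W_{j}$, where the blocks partition $\Sigma^{*}$. Give the grid of $W_{j}$ uniform weights with total $2^{-j-1}$. Let the family consist of $\Sigma^{*}$ and the languages $W_{1}\cup\dots\cup W_{j-1}\cup L$ with $j\geq1$ and $L\in\C_{j}$.

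A language that meets a block contains all earlier blocks, so a shattered set lies in one block. There the family has at most two traces besides those of $\C_{j}$. By \eqref{traces}, no $80$ words are shattered.

For $j=1,2,\dots$ in turn, carry out the depth-first visit of Step 4 in block $j$ and then present all of $W_{j}$. This produces a text for $\Sigma^{*}$. Each finite member of the family is isolated, and a hypothesis containing all of $W_{j}$ counts as far. So Steps 4 and 5 apply unchanged. Block $j$ contributes at least $2^{-j}b/64=1/64$, and the sum diverges.
\end{proof}

\begin{remark}\label{informant}
Suppose the learner is shown every word together with its membership in the target. The subfamilies that agree with the data then decrease, and their diameters tend to $0$ in any counting metric. Lemma \ref{local}, with $D=\emptyset$, $P=\Sigma^{*}$ and $r=K=1$, gives a consistent, class-preserving learner that converges with revision $O(v)$. On a text the same rule still has revision $O(v)$, but it may settle on a proper superset of the target. The factor $\log\ell$ in Theorem \ref{main} is thus the cost of escaping overgeneralization without negative data.
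\end{remark}

\begin{example}
Randomization is needed in Theorem \ref{main}(i). Take words $a_{i}$ and $b_{j}$ of weight $1/(4n)$ each, and further words $e_{ij}$, for $1\leq i,j\leq n$. Let $L_{ij}$ consist of $a_{i}$, $b_{j}$ and all the words $e_{i'j'}$ other than $e_{ij}$. Each $L_{ij}$ differs from one fixed set in three words, so the Littlestone dimension is at most $3$. Whenever a deterministic, consistent, class-preserving learner conjectures $L_{ij}$, present $e_{ij}$. This forces $n^{2}-1$ moves, each of length at least $1/(2n)$, on a text for the last remaining language.
\end{example}

We conclude with the bearing of these results on models of acquisition. As far as convergence goes, counting metrics place no restriction on the family (Example \ref{cheap}), in agreement with the doubts raised in \cite{alves}. The situation changes once every intermediate hypothesis must be a possible language that accounts for the input, and the amount of revision is bounded. Finite VC dimension, the usual constraint of statistical learning, is then enough when negative evidence is available (Remark \ref{informant}) and is not enough without it (Corollary \ref{infinite}). For finite families, such as those given by finitely many binary parameters, the absence of negative evidence raises the bound $O(v)$ only by a factor doubly logarithmic in the number of languages. We leave open the optimal order when $\ell<v^{4}$ or $v<80$, and the question of when an effective learner attains the upper bound on an infinite family.

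\end{document}
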